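\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\NN}{\mathbf N}
\newcommand{\G}{\mathbf G}
\newcommand{\U}{\mathbf U}
\newcommand{\s}{\mathbf s}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fr}{\mathfrak r}
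\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sgn}{sgn}

\title{Deep neural networks overcome the curse of dimensionality for semilinear heat equations with $L^p$-approximable initial values exactly up to Nelson's exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ackermann, Jentzen, Kruse, Kuckuck, and Padgett proved that deep neural networks with ReLU, leaky ReLU, or softplus activation approximate solutions of semilinear heat equations in the $L^p$-sense without the curse of dimensionality (COD), for every $p\in(0,\infty)$. They assume that the initial values can be approximated in a weighted uniform norm. We ask what remains true if the initial values, too, can be approximated only in the $L^p$-sense, and we answer this question for Gaussian measures. For every Lipschitz nonlinearity and every $p\ne1$, approximability of the initial values in $L^p$ without the COD implies approximability of the solutions at time $T$ in $L^q$ without the COD if and only if $p>1$ and $q\le p+2T(p-1)$. This is Nelson's hypercontractivity exponent, and the endpoint is included. Outside this range, networks of any depth and with arbitrary weights can need exponentially many parameters for a fixed accuracy. For $p=1$ the implication fails if $q>1$. If one-way functions exist, it fails for every $q>0$ for networks whose weights have polynomially many digits.
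\end{abstract}

\tableofcontents

\section{Introduction}

A sequence of functions on $\R^d$, $d\in\N$, can be approximated by artificial neural networks (ANNs) without the curse of dimensionality (COD) if the accuracy $\eps$ can be reached with a number of parameters that is polynomial in $d$ and $1/\eps$. Most rigorous results on ANNs for high-dimensional partial differential equations (PDEs) say that the solutions inherit this property from the initial values.

For semilinear heat equations with Lipschitz nonlinearities, Hutzenthaler et al.\ \cite{HJKN} proved such a result for the ReLU activation and the $L^2$-error. Ackermann et al.\ \cite{source} obtained it for the ReLU, leaky ReLU, and softplus activations and for the $L^p$-error with arbitrary $p\in(0,\infty)$. Related results treat space-time approximations \cite{spacetime}, more general diffusions \cite{CHW,NNp}, gradient-dependent nonlinearities \cite{NNgrad}, and residual networks \cite{MS}.

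As far as we know, all of these results assume more about the initial value than they conclude about the solution. The solution is approximated in the $L^p$-sense, whereas the initial value has to be approximated at every point of $\R^d$, up to a polynomial weight. Under this hypothesis every $p$ behaves alike. We ask what happens if the hypothesis is also made in the $L^p$-sense:
\begin{quote}
\emph{For which $p$ and $q$ does $L^p$-approximability of the initial values without the COD imply $L^q$-approximability of the solutions without the COD?}
\end{quote}
The next theorem gives the answer for Gaussian measures.

\begin{theorem}\label{thm:intro}
Let $T,p,q\in(0,\infty)$ satisfy $p\neq1$ or $q>1$, let $f\colon\R\to\R$ be Lipschitz continuous, and let $\fa\colon\R\to\R$ be either $\fa(x)=\max\{x,\alpha x\}$ with $\alpha\in[0,\infty)\setminus\{1\}$ or $\fa(x)=\ln(1+e^x)$.

For $d\in\N$ let $\NN_d$ be the set of all tuples $\Phi=(A_1,\dots,A_n)$ of affine maps $A_k\colon\R^{l_{k-1}}\to\R^{l_k}$ with $n\in\N$, $l_0=d$, $l_n=1$, and, with $\fa$ acting componentwise, put
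\[
\cR(\Phi)=A_n\circ\fa\circ A_{n-1}\circ\dots\circ\fa\circ A_1,\qquad \cP(\Phi)=\textstyle\sum_{k=1}^n l_k(l_{k-1}+1).
\]
For $r,s\in(0,\infty)$ let $\gamma_s$ be the normal distribution $\cN(0,sI_d)$ and let $\|v\|_{r,s}=(\int|v|^r\dd\gamma_s)^{1/r}$.

Call a sequence of measurable functions $g_d\colon\R^d\to\R$, $d\in\N$, \emph{$p$-admissible} if there is $\kappa\in[1,\infty)$ such that for all $d\in\N$, $\eps\in(0,1]$ there is $\G\in\NN_d$ such that for all $x\in\R^d$
\begin{gather}
|g_d(x)|\le\exp\bigl(\kappa d^\kappa(1+\|x\|)\bigr),\qquad \|g_d\|_{p,1+2T}\le\kappa d^\kappa,\label{eq:adm1}\\
\cP(\G)\le\kappa d^\kappa\eps^{-\kappa},\qquad \|g_d-\cR(\G)\|_{p,1+2T}\le\eps.\label{eq:adm2}
\end{gather}
For such a sequence let $u_d\colon[0,T]\times\R^d\to\R$ be the at most exponentially growing mild solution of
\begin{equation}\label{eq:pde}
\tfrac{\partial}{\partial t}u_d=\Delta_xu_d+f(u_d),\qquad u_d(0,\cdot)=g_d.
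\end{equation}
Then the following two statements are equivalent.
\begin{enumerate}
\item For every $p$-admissible sequence there is $c\in\R$ such that for all $d\in\N$, $\eps\in(0,1]$ there is $\U\in\NN_d$ with
\begin{equation}\label{eq:concl}
\cP(\U)\le cd^c\eps^{-c}\qquad\text{and}\qquad\|u_d(T,\cdot)-\cR(\U)\|_{q,1}\le\eps.
\end{equation}
\item It holds that $p>1$ and $q\le p+2T(p-1)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} is the combination of Theorems~\ref{thm:upper} and~\ref{thm:lower} below. We add some comments on its ingredients.

The PDE, the activations, and the parameter count are those of \cite[Theorem~1.1]{source}. The error of the solution is measured under the standard normal distribution $\gamma_1$. The error of the initial value is measured under $\gamma_{1+2T}$, which is the law at time $T$ of the diffusion with generator $\Delta$ started from $\gamma_1$. The pointwise bound in \eqref{eq:adm1} is weak: it permits values that are exponentially large in any fixed power of $d$.

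The number $p+2T(p-1)$ is the exponent in Nelson's hypercontractivity theorem \cite{Nelson}, written for the heat semigroup. For $p>1$ it exceeds $p$, so the solution can be approximated in a stronger sense than the initial value. When (ii) fails, Theorem~\ref{thm:lower} provides solutions with bounded $L^q$-norms that need $e^{cd}$ parameters for a fixed accuracy, whatever the depth and the weights.

The only case that Theorem~\ref{thm:intro} omits is $p=1$, $q\le1$. Theorem~\ref{thm:pone} shows that the implication fails there as well, under two restrictions that we have not been able to remove. We assume that one-way functions exist, and we require the logarithms of the weights of $\U$ to be polynomially bounded. Finally, Corollary~\ref{cor:cube} treats the unit cube with $q=p>1$. It contains \cite[Theorem~1.1]{source} as a special case.

As in \cite{HJKN,source}, our networks are built from realizations of multilevel Picard (MLP) approximations \cite{EHJK,HJKNW}. The main difficulty is the endpoint $q=p+2T(p-1)$. There the norm of the solution can be carried by sets of exponentially small probability, as happens for $g_d(x)=\exp(a\cdot x-p(1+2T)\|a\|^2/2)$ with $\|a\|^2=d$. The relevant Brownian paths are then exponentially rare. We proceed in three steps.
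\begin{enumerate}
\item We add a constant drift to the MLP approximation. At Nelson's exponent the resulting error bound does not depend on the drift.
\item We show that the solution is dominated, up to a small error, by polynomially many exponential functions. Each of them determines one drift.
\item We glue the corresponding networks together with further ReLU units.
\end{enumerate}
The second step rests on a stability theorem of Fathi, Indrei, and Ledoux \cite{FIL} for the logarithmic Sobolev inequality.

Section~\ref{sec:calc} collects facts on ANNs and on the PDE. Section~\ref{sec:mlp} studies MLP approximations with a drift. The approximation results are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\section{ANN calculus and perturbations of the PDE}\label{sec:calc}

This section contains elementary preparations. For the rest of the article we fix $T$, $f$, and $\fa$ as in Theorem~\ref{thm:intro} and use the notation introduced there. We fix a Lipschitz constant $L\ge1$ of $f$ and write
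\[
\sigma=1+2T,\qquad \fr(y)=y^+=\max\{y,0\}.
\]
The letter $C$ stands for constants in $[1,\infty)$ that depend only on $T,f,L,\fa,p,q$ and may change from line to line.

\subsection{Programs and ANNs}

\begin{definition}
Let $\G\in\NN_d$. A \emph{$\G$-program of length $m$} starts from $(y_1,\dots,y_d)=x\in\R^d$ and computes real numbers $y_{d+1},\dots,y_{d+m}$. Each of them is obtained by applying $\fr$ or $\cR(\G)$ to an affine function of the preceding numbers. The output is a real affine function of $y_1,\dots,y_{d+m}$. We identify a program with the function of $x$ that it computes. A \emph{ReLU program} is a $\G$-program for the zero network $\G$, which has $d+1$ parameters.
\end{definition}

Since $\max\{y,y'\}=y+\fr(y'-y)$, a maximum or minimum of two numbers costs one step.

\begin{lemma}\label{lem:prog}
Let $\G\in\NN_d$, let $V$ be a $\G$-program of length $m$, and let $\eta>0$. Then there is $\Phi\in\NN_d$ with $\cP(\Phi)\le C(d+m)^3\cP(\G)^3$ and $\sup_{x\in\R^d}|V(x)-\cR(\Phi)(x)|\le\eta$.
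\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:prog}]
The function $\fa(y)-\fa(-y)$ is a nonzero multiple of $y$ (see \cite[Section~3.2]{source}). Hence two neurons carry a number through a hidden layer without changing it.

If $\fa(y)=\max\{y,\alpha y\}$, then $\fa(y)+\fa(-y)=|1-\alpha||y|$, so $\fr(y)$ is a linear combination of $\fa(y)$ and $\fa(-y)$. In the softplus case we replace $\fr(y)$ by $\beta^{-1}\fa(\beta y)$, which differs from it by at most $\beta^{-1}\ln2$. Every step is globally Lipschitz continuous, so the modified program converges to $V$ uniformly as $\beta\to\infty$.

Now execute the steps one after the other and carry all earlier numbers along. This takes at most $m\cP(\G)$ hidden layers, each of width at most $2(d+m)+\cP(\G)$.
\end{proof}

\subsection{Comparison of solutions}

Let $H_tv(x)=\E[v(x+\sqrt{2t}\,Z)]$ with $Z\sim\gamma_1$. Let $F\colon\R\to\R$ be Lipschitz continuous and let $g\colon\R^d\to\R$ be measurable and at most exponentially growing. Picard iteration gives a unique measurable function $u=u^{F,g}$ that grows at most exponentially in $x$, uniformly in $t\in[0,T]$, and satisfies
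\[
u(t)=H_tg+\int_0^tH_{t-s}[F(u(s))]\dd s.
\]
This is the mild solution. By It\^o's formula, classical solutions of at most exponential growth are mild solutions. We write $z^F=u^{F,0}$. This function does not depend on $x$, and it solves $z'=F(z)$, $z(0)=0$.

\begin{lemma}\label{lem:comp}
Let $F_1,F_2\colon\R\to\R$ be $L$-Lipschitz, let $g_1,g_2\colon\R^d\to\R$ be measurable and at most exponentially growing, and let $u_i=u^{F_i,g_i}$. Then, for all $t\in[0,T]$ and pointwise on $\R^d$,
\begin{enumerate}
\item $|u_1(t)-u_2(t)|\le e^{Lt}\bigl(H_t|g_1-g_2|+\int_0^tH_{t-s}|(F_1-F_2)(u_1(s))|\dd s\bigr)$,
\item $|u_1(t)-z^{F_1}(t)|\le e^{Lt}H_t|g_1|$, and
\item $u_1(t)-z^{F_1}(t)\ge e^{-Lt}H_tg_1$ if $g_1\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Write $F_1(u_1)-F_2(u_2)=\lambda(u_1-u_2)+k$, where $k=(F_1-F_2)(u_1)$ and $\lambda$ is a measurable function with $|\lambda|\le L$. Let $X_r=x+\sqrt2W_r$ with a standard Brownian motion $W$, and let $\Lambda_r=\exp(\int_0^r\lambda(t-s,X_s)\dd s)$. Iterating the linear integral equation for $u_1-u_2$ gives the Feynman--Kac formula
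\[
(u_1-u_2)(t,x)=\E\Bigl[\Lambda_t\,(g_1-g_2)(X_t)+\int_0^t\Lambda_r\,k(t-r,X_r)\dd r\Bigr].
\]
Since $e^{-Lr}\le\Lambda_r\le e^{Lr}$, this proves (i). The choice $F_2=F_1$, $g_2=0$ gives (ii) and (iii).
\end{proof}

\subsection{ANN approximations of the nonlinearity}

Our solutions can be exponentially large on the sets that matter. We therefore interpolate $f$ on a geometric grid. The next lemma concerns probability measures $\mu$ on $\R^d$ with
\begin{equation}\label{eq:expmom}
\textstyle\int e^{\lambda\|x\|}\,\mu(\mathrm dx)\le e^{\lambda\sqrt d+\lambda^2/2}\qquad\text{for all }\lambda\ge0.
\end{equation}
This holds for every probability measure on $[0,1]^d$ and, by Gaussian concentration, for $\gamma_1$.

\begin{lemma}\label{lem:F}
Let $q,B\in[1,\infty)$, $\eta\in(0,1]$, let $\mu$ satisfy \eqref{eq:expmom}, let $g\colon\R^d\to\R$ be measurable with $|g(x)|\le e^{B(1+\|x\|)}$, and let $u=u^{f,g}$. Then
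\begin{enumerate}
\item $\|u(T)\|_{L^{2q}(\mu)}\le\exp(CB^2d)$, and
\item there is an $L$-Lipschitz ReLU program $F\colon\R\to\R$ of length at most $CB^2d\eta^{-2}$ such that every measurable, at most exponentially growing $G\colon\R^d\to\R$ satisfies
\[
\|u(T)-u^{F,G}(T)\|_{L^q(\mu)}\le C\bigl(\|H_T|g-G|\|_{L^q(\mu)}+\eta+\eta\|H_T|g|\|_{L^q(\mu)}\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
Applying \eqref{eq:expmom} to $\mu$ and to $\gamma_1$ gives $\int H_T(|g|^{2q})\dd\mu\le\exp(CB^2d)$. By Jensen's inequality and Lemma~\ref{lem:comp}(ii) we obtain (i). We also see that
\[
R=\eta^{-1}\bigl(1+\|H_T(g^2)\|_{L^q(\mu)}\bigr)\quad\text{satisfies}\quad 1\le R\le\eta^{-1}\exp(CB^2d).
\]
Let $n=\lceil\ln(1+R)/\ln(1+\eta)\rceil$. Let $F$ interpolate $f$ linearly at the points $\pm((1+\eta)^k-1)$, $0\le k\le n$, and let it be constant beyond the outermost points. Then $F$ is $L$-Lipschitz and is a ReLU program of length $2n+1\le CB^2d\eta^{-2}$.

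A grid interval that contains $y$ has length at most $\eta(1+|y|)$, and the grid covers $[-R,R]$. Hence $|f(y)-F(y)|\le L\eta(1+|y|)+Ly^2/R$ for all $y\in\R$. Lemma~\ref{lem:comp}(ii) and Jensen's inequality now give
\[
H_{T-s}|(f-F)(u(s))|\le C\eta\,(1+H_T|g|)+CR^{-1}(1+H_T(g^2)).
\]
Together with Lemma~\ref{lem:comp}(i), this proves (ii).
\end{proof}

\section{ANN representations for MLP approximations with a drift}\label{sec:mlp}

In this section we combine the MLP approximations of \cite{HJKNW} with importance sampling. For a constant drift the likelihood ratios do not depend on $x$, so they can serve as weights of a network. The proof follows the bias and variance decomposition of \cite{HJKNW}. It uses only a $p$-th moment of the initial value, and its constants do not depend on the drift.

\begin{proposition}\label{prop:mlp}
Let $p\in(1,\infty)$, $\eta\in(0,1]$, $a\in\R^d$, $c_0\in\R$, $\G\in\NN_d$, $G=\cR(\G)$, let $F\colon\R\to\R$ be an $L$-Lipschitz ReLU program of length $K\ge1$, let $\mu$ be a probability measure on $\R^d$, and for $t\in[0,T]$ let
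\[
h(t,x)=\exp(a\cdot x+\|a\|^2t+c_0),\qquad \mu_t=\mu*\cN\bigl(2(T-t)a,\,2(T-t)I_d\bigr).
\]
Assume that $A=\|G/h(0)\|_{L^p(\mu_0)}$ is finite. Then there is a $\G$-program $V$ of length at most $CK\eta^{-C}$ such that
\[
\bigl\|(u^{F,G}(T)-V)/h(T)\bigr\|_{L^p(\mu)}\le A\eta.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:mlp}]
Put $z=z^F$, $w=u^{F,G}-z$, and $F_s(y)=F(z(s)+y)-F(z(s))$. Then $F_s$ is $L$-Lipschitz, $F_s(0)=0$, and
\begin{equation}\label{eq:w}
w(t)=H_tG+\int_0^tH_{t-s}[F_s(w(s))]\dd s.
\end{equation}

\emph{Step 1: random shifts.} For a random function $v$ on $\R^d$ put $|v|_t=(\E\int|v/h(t)|^p\dd\mu_t)^{1/p}$. For $0\le s\le t\le T$ let $\xi\sim\cN(2(t-s)a,2(t-s)I_d)$ and define
\[
\cT_{t,s}v(x)=e^{(t-s)\|a\|^2-a\cdot\xi}\,v(x+\xi)=h(t,x)\,\frac{v(x+\xi)}{h(s,x+\xi)}.
\]
The exponential factor is the density of $\cN(0,2(t-s)I_d)$ with respect to the law of $\xi$. Moreover, if $X\sim\mu_t$ is independent of $\xi$, then $X+\xi\sim\mu_s$. For $v$ independent of $\xi$ we therefore have
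\begin{equation}\label{eq:iso}
\E[\cT_{t,s}v]=H_{t-s}\E[v],\qquad |H_{t-s}\E[v]|_t\le|\cT_{t,s}v|_t=|v|_s,
\end{equation}
where the inequality is Jensen's. In particular, Lemma~\ref{lem:comp}(ii) gives $|w(t)|_t\le e^{Lt}A$.

\emph{Step 2: the approximations.} Let $m\in\N$ be a constant to be chosen below. Put $U_0=0$ and, for $n\in\N$,
\[
U_n(t)=\frac1{m^n}\sum_{k=1}^{m^n}\cT^{(k)}_{t,0}G+\sum_{l=1}^{n-1}\frac{t}{m^{n-l}}\sum_{k=1}^{m^{n-l}}\cT^{(l,k)}_{t,\tau_{l,k}}\Bigl[F_{\tau_{l,k}}\bigl(U_l^{(l,k)}(\tau_{l,k})\bigr)-F_{\tau_{l,k}}\bigl(\tilde U_{l-1}^{(l,k)}(\tau_{l,k})\bigr)\Bigr].
\]
Here the $\tau_{l,k}$ are uniform on $[0,t]$, the fields $U_l^{(l,k)}$ and $\tilde U_{l-1}^{(l,k)}$ are copies of $U_l$ and $U_{l-1}$, and each shift is generated from its own standard normal vector. All these random objects are independent. The expectations of the levels telescope, and $F_s(U_0)=0$. Hence
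\begin{equation}\label{eq:mean}
\E[U_n(t)]=H_tG+\int_0^tH_{t-s}\E[F_s(U_{n-1}(s))]\dd s.
\end{equation}

\emph{Step 3: the error.} Let $r=1-1/\min\{p,2\}>0$. By the Marcinkiewicz--Zygmund inequality (see also \cite{vBE} for $p\le2$), there is $C_p\ge1$ such that i.i.d.\ real random variables $X_k\in L^p$ satisfy
\[
\bigl\|\textstyle\frac1N\sum_{k=1}^N(X_k-\E X_k)\bigr\|_{L^p}\le C_pN^{-r}\|X_1\|_{L^p}.
\]
We apply this to each level for fixed $x$ and integrate the $p$-th power in $x$. Put $e_n=\sup_{t\in[0,T]}e^{-4Lt}|U_n(t)-w(t)|_t$. Then \eqref{eq:iso} gives
\[
|U_n(t)-\E U_n(t)|_t\le C_pm^{-nr}A+C_pLTe^{4Lt}\sum_{l=1}^{n-1}m^{-(n-l)r}(e_l+e_{l-1}).
\]
By \eqref{eq:w}, \eqref{eq:iso}, and \eqref{eq:mean},
\[
|\E U_n(t)-w(t)|_t\le L\int_0^te^{4Ls}e_{n-1}\dd s\le\tfrac14e^{4Lt}e_{n-1}.
\]
Choose $m$ so that $\vartheta=2m^{-r}$ satisfies $C_p(1+6LT)\vartheta\le\frac12$. We have $e_0\le A$. If $e_l\le2^{-l}A$ for all $l<n$, then
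\[
e_n\le2^{-n}A\Bigl(C_p\vartheta^n+3C_pLT\sum_{j\ge1}\vartheta^j+\tfrac12\Bigr)\le2^{-n}A.
\]
By induction, $e_n\le2^{-n}A$ for all $n$.

\emph{Step 4: the program.} Take $n=\lceil\log_2(e^{4LT}/\eta)\rceil$. Since $\mu_T=\mu$, some realization $V$ of $z(T)+U_n(T)$ satisfies the asserted error bound. In a fixed realization all times, shifts, and exponential factors are constants. The number $N_n$ of evaluations of $G$ and $F$ at arguments depending on $x$ satisfies $N_0=0$ and
\[
N_n\le m^n+\sum_{l=1}^{n-1}m^{n-l}(2+N_l+N_{l-1}).
\]
Induction gives $N_n\le(5m)^n$. Thus $V$ is a $\G$-program of length at most $K(5m)^n\le CK\eta^{-C}$.
\end{proof}

\section{ANN approximations for PDEs}\label{sec:upper}

In Subsection~\ref{sec:env} we find the drifts. In Subsection~\ref{sec:main} we glue the programs from Proposition~\ref{prop:mlp} and prove the positive half of Theorem~\ref{thm:intro}. Subsection~\ref{sec:cube} deals with the unit cube.

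\subsection{Exponential envelopes}\label{sec:env}

In this subsection let $p\in(1,\infty)$ and $q=p+2T(p-1)$, so that
\begin{equation}\label{eq:crit}
q-1=(p-1)\sigma,\qquad q+2T=p\sigma.
\end{equation}
Write $\gamma=\gamma_1$ and $\rho_b(x)=\exp(b\cdot x-\|b\|^2/2)$, so that $\rho_b\gamma=\cN(b,I_d)$. Let
\[
Q_tg(x)=\E\bigl[g\bigl(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\bigr)\bigr]
\]
be the Ornstein--Uhlenbeck semigroup, and let $t_*=\frac12\ln\sigma$. Then $H_Tg=Q_{t_*}\tilde g$, where $\tilde g(x)=g(\sqrt\sigma x)$. Nelson's inequality \cite{Nelson} states that $Q_{t_*}$ is a contraction from $L^p(\gamma)$ to $L^q(\gamma)$. Equivalently,
\begin{equation}\label{eq:nelson}
\|H_Tg\|_{q,1}\le\|g\|_{p,\sigma}.
\end{equation}

Let $D(\cdot|\cdot)$ denote relative entropy. For a probability measure $\nu=\phi\gamma$ let $I(\nu)=4\int\|\nabla\sqrt\phi\|^2\dd\gamma$. If this is finite, let $\delta(\nu)=\frac12I(\nu)-D(\nu|\gamma)$. The deficit $\delta$ is invariant under translations, and it is nonnegative by Gross's inequality \cite{Gross}. We use the following result.

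\begin{theorem}[{\cite[Theorem~1]{FIL}}]\label{thm:FIL}
Let $\lambda\in(0,1)$ and let $\nu$ be a centered probability measure with $I(\nu)<\infty$ such that $\lambda\operatorname{Var}_\nu(\chi)\le\int\|\nabla\chi\|^2\dd\nu$ for all smooth $\chi$. Then
\[
D(\nu|\gamma)\le\frac{1-\lambda+\lambda\ln\lambda}{2(1-\lambda)^2}\,I(\nu).
\]
\end{theorem}

For $\lambda=\frac12$ the factor equals $1-\ln2<\frac13$. Hence a measure $\nu$ with barycenter $b$ and $I(\nu)<\infty$ that satisfies this Poincar\'e inequality with $\lambda=\frac12$ obeys
\begin{equation}\label{eq:FIL}
\delta(\nu)\ge\tfrac12D(\nu|\rho_b\gamma).
\end{equation}

The next two lemmas turn \eqref{eq:FIL} into the estimate that we need. They are auxiliary, and we make no claim of priority for them. See \cite{DEFFL,ELS} for related stability results. The device of minimizing a deficit plus an entropic penalty is borrowed from \cite{GGMT}, where it is used in another setting.

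\begin{lemma}\label{lem:lsi}
Let $\mu=\phi\gamma$ be a probability measure such that $\ln\phi$ is bounded and $I(\mu)<\infty$. Then there is $b\in\R^d$ such that $\int\phi^\beta\rho_b^{1-\beta}\dd\gamma\ge e^{-2\delta(\mu)}$ for all $\beta\in[0,1]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lsi}]
Consider the measures $\nu=\psi^2\dd x$ with $\psi\in H^1(\R^d)$, $\int\psi^2\dd x=1$, and $\int\|x\|^2\psi^2\dd x<\infty$. The measure $\mu$ is one of them. Integration by parts gives
\begin{equation}\label{eq:fisher}
I(\nu)=\int\bigl(4\|\nabla\psi\|^2+\|x\|^2\psi^2\bigr)\dd x-2d.
\end{equation}
Hence $J(\psi)=\delta(\nu)+\frac12D(\nu|\mu)$ equals, up to an additive constant,
\begin{equation}\label{eq:J}
\int\Bigl(2\|\nabla\psi\|^2-\tfrac12\psi^2\ln\psi^2+\bigl(\tfrac14\|x\|^2-\tfrac12\ln\phi\bigr)\psi^2\Bigr)\dd x.
\end{equation}

We first show that $J$ has a minimizer. Gross's inequality gives $J(\psi)\ge\frac14I(\nu)-\frac12\sup|\ln\phi|$. So \eqref{eq:fisher} is bounded along a minimizing sequence. By Rellich's theorem, Sobolev's inequality, and the bound on the second moment, a subsequence converges weakly in $H^1(\R^d)$ and strongly in $L^r(\R^d)$ for all $r$ near $2$. For every $\eta>0$ the function $|y^2\ln y^2|$ is bounded by a multiple of $|y|^{2-\eta}+|y|^{2+\eta}$. Hence the entropy term in \eqref{eq:J} converges. The other terms are lower semicontinuous, so the limit is a minimizer. We call it $\psi$ and put $\nu=\psi^2\dd x$.

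Let $\chi$ be smooth and bounded, with bounded gradient and $\int\chi\dd\nu=0$. For small $\eta$ the functions $\psi_\pm=\psi\sqrt{1\pm\eta\chi}$ are competitors, and
\[
\|\nabla\psi_\pm\|^2=(1\pm\eta\chi)\|\nabla\psi\|^2\pm\eta\psi\nabla\psi\cdot\nabla\chi+\frac{\eta^2\psi^2\|\nabla\chi\|^2}{4(1\pm\eta\chi)}.
\]
Since $(1+y)\ln(1+y)+(1-y)\ln(1-y)=y^2+O(y^4)$, we obtain
\[
0\le J(\psi_+)+J(\psi_-)-2J(\psi)=\eta^2\int\bigl(\|\nabla\chi\|^2-\tfrac12\chi^2\bigr)\dd\nu+O(\eta^4).
\]
By truncation, $\nu$ satisfies the Poincar\'e inequality with $\lambda=\frac12$ for all smooth $\chi$. Let $b$ be its barycenter. Minimality and \eqref{eq:FIL} give
\[
\delta(\mu)\ge J(\psi)\ge\tfrac12D(\nu|\rho_b\gamma)+\tfrac12D(\nu|\mu).
\]
Finally, Jensen's inequality with respect to $\nu$ yields
\[
\ln\int\phi^\beta\rho_b^{1-\beta}\dd\gamma\ge-\beta D(\nu|\mu)-(1-\beta)D(\nu|\rho_b\gamma)\ge-2\delta(\mu).\qedhere
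\]
\end{proof}

For $r\in(1,\infty)$ and $g\ge0$ put $\cS_r(g)=\sup_{b\in\R^d}\int g\rho_b^{1-1/r}\dd\gamma$. Note that $\rho_b^{1-1/r}$ has norm one in $L^{r/(r-1)}(\gamma)$.

\begin{lemma}\label{lem:refined}
Let $\theta=1-\exp(-\frac12(\frac1p-\frac1q))\in(0,1)$. Then every nonnegative $g\in L^p(\gamma)$ satisfies
\[
\|Q_{t_*}g\|_{q,1}\le\|g\|_{p,1}^{1-\theta}\,\cS_p(g)^\theta.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:refined}]
Both sides are continuous in $g\in L^p(\gamma)$. We may thus assume that $g$ is a positive constant plus a nonnegative smooth function with compact support. Let $r=r(t)=1+(p-1)e^{2t}$, so that $r(0)=p$ and $r(t_*)=q$.

With $c=(1-\frac1r)b$ we have $\rho_b^{1-1/r}(x)=\exp(c\cdot x-\frac{r}{2(r-1)}\|c\|^2)$, and hence
\[
Q_t\bigl(\rho_b^{1-1/r}\bigr)(x)=\exp\Bigl(e^{-t}c\cdot x-\tfrac{p}{2(p-1)}\|e^{-t}c\|^2\Bigr).
\]
Thus $Q_t$ maps $\{\rho_b^{1-1/r}\colon b\in\R^d\}$ onto $\{\rho_b^{1-1/p}\colon b\in\R^d\}$. Since $Q_t$ is symmetric with respect to $\gamma$, it follows that $\cS_r(Q_tg)=\cS_p(g)$.

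Put $y(t)=\ln(\|Q_tg\|_{r,1}/\cS_p(g))$ and $\phi_t=(Q_tg)^r/\|Q_tg\|_{r,1}^r$. Lemma~\ref{lem:lsi} with $\beta=1/r$ shows that $y(t)\le2\delta(\phi_t\gamma)$. Differentiating as in \cite{Gross} and using $r'=2(r-1)$, we get
\[
y'(t)=\frac{r'}{r^2}D(\phi_t\gamma|\gamma)-\frac{r-1}{r^2}I(\phi_t\gamma)=-\frac{r'}{r^2}\,\delta(\phi_t\gamma)\le-\frac{r'}{2r^2}\,y(t).
\]
Since $\int_0^{t_*}r'r^{-2}\dd t=\frac1p-\frac1q$, we conclude that $y(t_*)\le(1-\theta)y(0)$. This is the claim.
\end{proof}

For $a\in\R^d$ define the solution of the heat equation
\[
h_a(t,x)=\exp\bigl(a\cdot x+\|a\|^2t-\tfrac12p\sigma\|a\|^2\bigr).
\]
By \eqref{eq:crit} we have $h_a(T,x)=\exp(a\cdot x-\frac q2\|a\|^2)$ and
\begin{equation}\label{eq:tilt}
h_a(T)^q\,\gamma_1=\cN(qa,I_d),\qquad h_a(0)^p\,\gamma_\sigma=\cN(p\sigma a,\sigma I_d)=\cN(qa,I_d)*\cN(2Ta,2TI_d).
\end{equation}
The next proof is a greedy extraction of the kind used with refined Strichartz inequalities \cite{Bourgain}. The number of extracted functions does not depend on $d$.

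\begin{proposition}\label{prop:env}
Let $\eta\in(0,1]$, $M=(2/\eta)^{1/(p-1)}$, and let $g\ge0$ satisfy $\|g\|_{p,\sigma}\le1$. Then there are an integer $0\le N\le(2/\eta)^p$ and $a_1,\dots,a_N\in\R^d$ such that
\[
\Bigl\|\Bigl(H_Tg-M\sum_{j=1}^Nh_{a_j}(T)\Bigr)^+\Bigr\|_{q,1}\le\eta^\theta.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:env}]
Let $\tilde g(x)=g(\sqrt\sigma x)$ and $E_0=\R^d$. As long as $\cS_p(\tilde g\one_{E_{j-1}})>\eta$, choose $b_j$ with $\int_{E_{j-1}}\tilde g\rho_{b_j}^{1-1/p}\dd\gamma>\eta$ and put
\[
E_j=E_{j-1}\cap\bigl\{\tilde g>M\rho_{b_j}^{1/p}\bigr\}.
\]
On $E_j$ we have $\rho_{b_j}^{1-1/p}\le(\tilde g/M)^{p-1}$, and so $\int_{E_j}\tilde g\rho_{b_j}^{1-1/p}\dd\gamma\le M^{1-p}=\eta/2$. H\"older's inequality then gives $\|\tilde g\one_{E_{j-1}\setminus E_j}\|_{p,1}\ge\eta/2$. The sets $E_{j-1}\setminus E_j$ are disjoint, so the process stops after $N\le(2/\eta)^p$ steps. At that point
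\[
\tilde g\le M\sum_{j=1}^N\rho_{b_j}^{1/p}+\tilde g\one_{E_N},
\]
and $\|Q_{t_*}(\tilde g\one_{E_N})\|_{q,1}\le\eta^\theta$ by Lemma~\ref{lem:refined}. With $a_j=b_j/(p\sqrt\sigma)$ we have $\rho_{b_j}^{1/p}(x)=h_{a_j}(0,\sqrt\sigma x)$, and therefore $Q_{t_*}\rho_{b_j}^{1/p}=h_{a_j}(T)$. Applying $Q_{t_*}$ to the displayed inequality finishes the proof.
\end{proof}

\subsection{ANN approximation results up to Nelson's exponent}\label{sec:main}

\begin{theorem}\label{thm:upper}
Let $p\in(1,\infty)$, $q\in(0,p+2T(p-1)]$, and let $(g_d)_{d\in\N}$ be $p$-admissible. Then there is $c\in\R$ such that for all $d\in\N$, $\eps\in(0,1]$ there is $\U\in\NN_d$ that satisfies \eqref{eq:concl}.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Jensen's inequality we may assume that $q=p+2T(p-1)$. It suffices to reach the error $5\eps$. Fix $d$ and $\eps$, and write $g=g_d$, $u=u_d(T,\cdot)$, and $B=\kappa d^\kappa$. We call a quantity \emph{polynomial} if it is at most $cd^c\eps^{-c}$ with $c$ independent of $d$ and $\eps$.

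\emph{Step 1: replacing the data.} Apply Lemma~\ref{lem:F}(ii) with $\mu=\gamma_1$ and $\eta=\eps/(C(2+B))$, where $C$ is the constant in its error bound. This gives a program $F$ of polynomial length. Choose $\G$ of polynomial size such that $G=\cR(\G)$ satisfies $\|g-G\|_{p,\sigma}\le\eta$. Put $v=u^{F,G}(T)$. By \eqref{eq:nelson},
\begin{equation}\label{eq:s1}
\|u-v\|_{q,1}\le\eps,\qquad\|G\|_{p,\sigma}\le B+1.
\end{equation}

\emph{Step 2: an envelope for $u$.} By Lemma~\ref{lem:comp}(ii), $|u|\le|z^f(T)|+e^{LT}H_T|g|$. Apply Proposition~\ref{prop:env} to $|g|/B$ with the parameter $(\eps e^{-LT}/B)^{1/\theta}$, and add $a_0=0$ to the vectors that it provides. Put
\[
\ell_j(x)=a_j\cdot x-\tfrac q2\|a_j\|^2=\ln h_{a_j}(T,x),\qquad \ell=\max_{0\le j\le N}\ell_j.
\]
Then $N$ is polynomial, and $0\le\ell(x)\le\|x\|^2/(2q)$. Bounding the sum in Proposition~\ref{prop:env} by $Ne^\ell$, we find a polynomial $M\ge1$ with
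\begin{equation}\label{eq:s2}
\|(|u|-Me^\ell)^+\|_{q,1}\le\eps.
\end{equation}
By \eqref{eq:expmom}, $\gamma_1(\|x\|>R)\le e^{\sqrt d+1/2-R}$. Lemma~\ref{lem:F}(i) and the Cauchy--Schwarz inequality hence give a polynomial $R\ge1$ with
\begin{equation}\label{eq:s3}
\|u\one_{\{\|x\|>R\}}\|_{q,1}\le\eps.
\end{equation}

Let $n=\lceil R^2/(2q)\rceil$. Let $\psi$ interpolate the exponential function linearly at $0,1,\dots,n$ and be constant outside $[0,n]$. Put $\Theta=M\psi(\ell)$. Then
\begin{equation}\label{eq:Theta}
0<\Theta\le M\min\{e^{\ell+1},e^n\}\ \text{ on }\R^d,\qquad \Theta\ge Me^\ell\ \text{ on }\{\|x\|\le R\}.
\end{equation}
For a function $w$ on $\R^d$ let $[w]=\max\{-\Theta,\min\{w,\Theta\}\}$. We have $|u-[u]|=(|u|-\Theta)^+$ and $|[u]-[v]|\le|u-v|$. So \eqref{eq:s1}--\eqref{eq:Theta} imply
\begin{equation}\label{eq:s4}
\|u-[v]\|_{q,1}\le3\eps.
\end{equation}

\emph{Step 3: one program for each drift.} For $0\le j\le N$ apply Proposition~\ref{prop:mlp} with $h=h_{a_j}$ and $\mu=\cN(qa_j,I_d)=e^{q\ell_j}\gamma_1$. By \eqref{eq:tilt} we have $\mu_0=h_{a_j}(0)^p\gamma_\sigma$. Therefore
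\[
A=\|G/h_{a_j}(0)\|_{L^p(\mu_0)}=\|G\|_{p,\sigma}\le B+1,
\]
whatever the size of $a_j$. Since the $L^1(\mu)$-norm is at most the $L^p(\mu)$-norm, we obtain $\G$-programs $V_j$ of polynomial length with
\begin{equation}\label{eq:s5}
\int|v-V_j|\,e^{(q-1)\ell_j}\dd\gamma_1\le\frac{\eps^q}{(N+1)(2e^2M)^{q-1}}.
\end{equation}

\emph{Step 4: gluing.} The function
\[
V=\max_{0\le j\le N}\bigl([V_j]-2Me^n(\ell-\ell_j)\bigr)
\]
is a $\G$-program of polynomial length. Fix $x\in\R^d$ and let $J(x)=\{j\colon\ell_j(x)\ge\ell(x)-1\}$. By \eqref{eq:Theta}, a term with $j\notin J(x)$ is smaller than $-\Theta(x)$. A term with $\ell_j(x)=\ell(x)$ equals $[V_j](x)\ge-\Theta(x)$. Hence $V(x)$ lies between the minimum and the maximum of $[V_j](x)$ over $j\in J(x)$.

For $j\in J(x)$ we have $\Theta(x)\le e^2Me^{\ell_j(x)}$. Consequently, at the point $x$,
\[
|V-[v]|^q\le\max_{j\in J(x)}(2\Theta)^{q-1}|V_j-v|\le(2e^2M)^{q-1}\sum_{j=0}^N|V_j-v|\,e^{(q-1)\ell_j}.
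\]
By \eqref{eq:s5} we get $\|V-[v]\|_{q,1}\le\eps$, and by \eqref{eq:s4} we get $\|u-V\|_{q,1}\le4\eps$. Lemma~\ref{lem:prog} turns $V$ into an ANN of polynomial size with error at most $5\eps$.
\end{proof}

\begin{remark}\label{rem:weights}
Let $|\Phi|$ be the largest absolute value of a parameter of $\Phi$. If the networks in \eqref{eq:adm2} have polynomial $\ln(1+|\G|)$, then $\ln(1+|\U|)$ can be made polynomial too. Indeed, vectors with $\|a_j\|>2R/q$ can be discarded, because $\ell_j<0$ on $\{\|x\|\le R\}$. By Markov's inequality, the realization in Proposition~\ref{prop:mlp} can be chosen so that all its standard normal vectors have polynomial norm, at the price of a factor $2$ in the error. Then all coefficients of $V$ are at most exponential in a polynomial quantity, and a number $\beta$ of this size suffices in Lemma~\ref{lem:prog}.
\end{remark}

\subsection{ANN approximation results on the unit cube}\label{sec:cube}

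\begin{corollary}\label{cor:cube}
Let $p\in(1,\infty)$, let $\nu_d$ be probability measures on $[0,1]^d$, and assume that $(g_d)_{d\in\N}$ satisfies \eqref{eq:adm1}--\eqref{eq:adm2} with $\|\cdot\|_{p,1+2T}$ replaced by the norm of $L^p(\nu_d*\gamma_{2T})$. Then there is $c\in\R$ such that for all $d\in\N$, $\eps\in(0,1]$ there is $\U\in\NN_d$ with $\cP(\U)\le cd^c\eps^{-c}$ and $\|u_d(T,\cdot)-\cR(\U)\|_{L^p(\nu_d)}\le\eps$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
By Jensen's inequality, $H_T$ is a contraction from $L^p(\nu_d*\gamma_{2T})$ to $L^p(\nu_d)$. Use this in place of \eqref{eq:nelson} in Step~1 of the preceding proof, with $\mu=\nu_d$ and $q=p$. Then apply Proposition~\ref{prop:mlp} with $h=1$, $\mu=\nu_d$, $\eta=\eps/(B+1)$, and finally Lemma~\ref{lem:prog}. The total error is at most $3\eps$.
\end{proof}

The weighted uniform hypothesis of \cite[Theorem~1.1]{source} implies the hypothesis of Corollary~\ref{cor:cube} for every $p\in(1,\infty)$, because each moment of $\nu_d*\gamma_{2T}$ grows polynomially in $d$.

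\section{Lower bounds for ANN approximations}\label{sec:lower}

In Subsection~\ref{sec:exp} we prove the negative half of Theorem~\ref{thm:intro}. In Subsection~\ref{sec:pone} we treat $p=1$. Throughout this section we write $z=z^f(T)$.

\subsection{Exponential lower bounds}\label{sec:exp}

As in \cite{Yarotsky}, we derive lower bounds from the Vapnik--Chervonenkis (VC) dimension. For fixed layer dimensions with at most $P$ parameters, the sets $\{(x,t)\colon\cR(\Phi)(x)>t\}$ form a class of VC dimension at most $CP^C$. For piecewise linear activations this is due to Goldberg and Jerrum \cite{GJ}. For Pfaffian activations, which include the softplus, it is due to Karpinski and Macintyre \cite{KM}.

There are at most $2^P$ choices of layer dimensions. By the Sauer--Shelah lemma, any $n$ points $(x_i,t_i)\in\R^d\times\R$ therefore satisfy
\begin{equation}\label{eq:vc}
\#\bigl\{(\one_{\{\cR(\Phi)(x_i)>t_i\}})_{i\le n}\colon\Phi\in\NN_d,\ \cP(\Phi)\le P\bigr\}\le(n+1)^{CP^C}.
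\end{equation}

\begin{theorem}\label{thm:lower}
Let $p,q\in(0,\infty)$ satisfy $p<1$ or $q>p+2T(p-1)$. Then there are a $p$-admissible sequence $(g_d)_{d\in\N}$ and $c>0$ such that
\begin{enumerate}
\item $\sup_{d\in\N}\|u_d(T,\cdot)\|_{q,1}<\infty$, and
\item for all large $d$, every $\Phi\in\NN_d$ with $\|u_d(T,\cdot)-\cR(\Phi)\|_{q,1}\le c$ satisfies $\cP(\Phi)\ge e^{cd}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $d$ large and put $g_d=0$ for the remaining $d$. Note that $q>p+2T(p-1)$ is equivalent to $q+2T>p\sigma$. In this case let $w=1$. Otherwise $p<1$, and we let $w=\exp(-d^3)$. In one dimension define
\[
\phi=\one_{[d,d+w]},\qquad k=H_T\phi,\qquad \bar k(y)=k(y)+k(-y),\qquad A=\|\bar k\|_{L^q(\cN(0,1))}.
\]
For $J\subseteq\{-1,1\}^d$ and $x\in\R^d$ define
\[
g_J(x)=A^{-d}\sum_{\s\in J}\prod_{i=1}^d\phi(\s_ix_i),\qquad u_J=u^{f,g_J}(T),\qquad \Psi(x)=A^{-d}\prod_{i=1}^d\bar k(x_i).
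\]
We will take $g_d=g_J$ for a suitable $J$. We have $0\le H_Tg_J\le\Psi$ and $\|\Psi\|_{q,1}=1$. Hence (i) follows from Lemma~\ref{lem:comp}(ii) for every choice of $J$.

\emph{Step 1: admissibility.} Restricting the integral that defines $A$ to $[y_0,y_0+1]$, with $y_0=qd/(q+2T)$, gives
\begin{equation}\label{eq:A}
A\ge w\exp\Bigl(-\frac{(d-y_0)^2}{4T}-\frac{y_0^2}{2q}-Cd\Bigr)=w\exp\Bigl(-\frac{d^2}{2(q+2T)}-Cd\Bigr).
\end{equation}
The boxes in the definition of $g_J$ are disjoint. Thus $0\le g_J\le\exp(Cd^4)$ and
\[
\|g_J\|_{p,\sigma}^{1/d}\le A^{-1}(2w)^{1/p}e^{-d^2/(2p\sigma)}\le w^{1/p-1}\exp\Bigl(\frac{d^2}2\Bigl(\frac1{q+2T}-\frac1{p\sigma}\Bigr)+Cd\Bigr).
\]
For both choices of $w$ the right-hand side tends to zero. So $\|g_J\|_{p,\sigma}\le2^{-d}$, and the zero network satisfies \eqref{eq:adm2} for $\eps\ge2^{-d}$.

Now let $\eps<2^{-d}$. The indicator of the box with signs $\s$ is the bounded pointwise limit, as $\lambda\to\infty$, of
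\[
\fr\Bigl(1-\lambda\sum_{i=1}^d\bigl(\fr(d-\s_ix_i)+\fr(\s_ix_i-d-w)\bigr)\Bigr).
\]
Hence ReLU programs of length $(2d+1)2^d\le3d/\eps$ approximate $g_J$ arbitrarily well in $L^p(\gamma_\sigma)$. By Lemma~\ref{lem:prog}, every choice of the sets $J$ gives a $p$-admissible sequence.

\emph{Step 2: an approximation of $u_J$ reveals $J$.} The probability measure $\pi=\Psi^q\gamma_1$ is the $d$-fold product of a symmetric measure on $\R$. On $[-1,1]$ we have $\bar k\le Cw\exp(-(d-1)^2/(4T))$. Since $4T<2(q+2T)$, it follows from \eqref{eq:A} that $E=\{x\colon\min_i|x_i|\ge1\}$ satisfies $\pi(E)\ge\frac{31}{32}$ for large $d$.

For $y\ge1$ we have $k(-y)\le e^{-d/T}k(y)$. For $x\in E$, the term with $\s=\sgn x$ thus contributes a fraction of at least $1-de^{-d/T}$ to the sum $\Psi(x)=A^{-d}\sum_{\s}\prod_ik(\s_ix_i)$. Hence
\[
\bigl|H_Tg_J(x)/\Psi(x)-\one_J(\sgn x)\bigr|\le de^{-d/T}\qquad\text{for }x\in E.
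\]
Let $\beta=e^{-LT}/4$. By Lemma~\ref{lem:comp}, for large $d$ and $x\in E$ the ratio $(u_J(x)-z)/\Psi(x)$ is at least $3\beta$ if $\sgn x\in J$, and at most $\beta$ otherwise.

Suppose that $\|u_J-\cR(\Phi)\|_{q,1}\le c_0=32^{-1/q}\beta$. Markov's inequality gives $\pi(|u_J-\cR(\Phi)|\ge\beta\Psi)\le\frac1{32}$. Therefore the equivalence
\begin{equation}\label{eq:class}
\cR(\Phi)(x)>z+2\beta\Psi(x)\iff\sgn x\in J
\end{equation}
holds outside a set of $\pi$-measure at most $\frac1{16}$.

\emph{Step 3: counting.} Suppose that for every $J$ there is such a $\Phi$ with $\cP(\Phi)\le P$. Under $\pi$, the vector $\sgn x$ is uniformly distributed and independent of $y=(|x_1|,\dots,|x_d|)$. For each $J$, with probability at least $\frac12$ over $y$, the equivalence \eqref{eq:class} thus holds at three quarters or more of the $n=2^d$ points $(\s_iy_i)_{i\le d}$. By Fubini's theorem, a single $y$ has this property for at least half of all sets $J$.

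By Hoeffding's inequality, a fixed vector in $\{0,1\}^n$ agrees in at least $3n/4$ places with at most a fraction $e^{-n/8}$ of all such vectors. So \eqref{eq:vc} implies
\[
(n+1)^{CP^C}e^{-n/8}\ge\tfrac12.
\]
This is false for $P=e^{c_1d}$ if $c_1>0$ is small and $d$ is large. Hence some $J$ admits no such network, and (ii) holds with $c=\min\{c_0,c_1\}$.
\end{proof}

\subsection{The case \texorpdfstring{$p=1$}{p=1}}\label{sec:pone}

For $p=1$ and $q\le1$, a perturbation of the initial value that is small in $L^p(\gamma_\sigma)$ changes the solution little in $L^q(\gamma_1)$. So the preceding construction is not available. Instead we use initial values that networks of size polynomial in $d$ approximate to every accuracy.

We assume that there are one-way functions that are secure against Boolean circuits of polynomial size. By H\aa stad et al.\ \cite{HILL}, there is then a pseudorandom generator. This is a family of maps $\Gamma\colon\{0,1\}^n\to\{-1,1\}^{n^2}$, $n\in\N$, computed by circuits of polynomial size, with the following property. For every family of circuits of polynomial size, the acceptance probabilities on $\Gamma(\zeta)$ with uniform $\zeta$ and on a uniform element of $\{-1,1\}^{n^2}$ differ by $n^{-\omega(1)}$.

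\begin{theorem}\label{thm:pone}
Assume that such one-way functions exist. Then there is a $1$-admissible sequence $(g_d)_{d\in\N}$ with the following property. There are no $q,c\in(0,\infty)$ such that for all $d\in\N$, $\eps\in(0,1]$ some $\U\in\NN_d$ satisfies both \eqref{eq:concl} and $\ln(1+|\U|)\le cd^c\eps^{-c}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pone}]
Let $n$ be large, $m=n^2$, and $d=m+1$. Put $g_d=0$ for all other $d$. We write points of $\R^d$ as $(x,y)\in\R^m\times\R$.

\emph{Step 1: the initial values.} For $y\in[0,1)$ let $\zeta(y)$ consist of the first $n$ binary digits of $y$. For an index $k\le m$ to be chosen in Step~2, put
\[
g_d(x,y)=\begin{cases}2^k&\text{if }y\in[0,1)\text{ and }\sgn x_i=\Gamma_i(\zeta(y))\text{ for all }i\le k,\\0&\text{otherwise.}\end{cases}
\]
Then $0\le g_d\le2^d$ and $\|g_d\|_{1,\sigma}\le1$. The function $g_d$ is computed by polynomially many affine operations, threshold tests, and Boolean gates. Replace the tests by steep ramps, express the gates through $\fr$, and truncate the output to $[0,2^k]$. This gives ReLU programs of length polynomial in $d$ that converge to $g_d$ boundedly and almost everywhere as the slopes tend to infinity. By Lemma~\ref{lem:prog}, the sequence is $1$-admissible.

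Let $\tau=H_T\sgn\colon\R\to(-1,1)$. This function is odd. Define
\[
Z_k(x)=2^{-n}\sum_{\zeta\in\{0,1\}^n}\prod_{i=1}^k\bigl(1+\Gamma_i(\zeta)\tau(x_i)\bigr).
\]
The one-dimensional heat kernel at time $T$ lies between two positive constants on $[0,1]^2$. So $H_Tg_d(x,y)$ is comparable to $Z_k(x)$ for $y\in[0,1]$. By Lemma~\ref{lem:comp} there is $C_0\ge1$, independent of $n$ and $k$, such that
\begin{equation}\label{eq:sandwich}
C_0^{-1}Z_k(x)\le u_d(T,x,y)-z\le C_0Z_k(x)\qquad\text{for all }x\in\R^m,\ y\in[0,1].
\end{equation}

\emph{Step 2: the choice of $k$.} Let $x$ be standard normal and put $\Lambda=C_0(C_0+2)\ge3$. The sequence $(Z_k)_{0\le k\le m}$ is a positive martingale with $Z_0=1$ and $Z_k\le2Z_{k-1}$. With $\vartheta=\E\sqrt{1+\tau(x_1)}<1$, subadditivity of the square root gives $\E\sqrt{Z_m}\le2^{n/2}\vartheta^m$, which tends to zero. Stopping the martingale when it first reaches $[\Lambda,\infty)$ yields
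\[
1\le2\Lambda\,\PP\bigl(\max_kZ_k\ge\Lambda\bigr)+\sqrt\Lambda\,\E\sqrt{Z_m}.
\]
For large $n$ we can therefore fix $k$ with $\PP(Z_k\ge\Lambda)\ge1/(4\Lambda m)$.

\emph{Step 3: a test.} Suppose that $q$ and $c$ as in the theorem exist. Define $\eps$ by $3(2\eps)^q=1/(16\Lambda m)$ and take the corresponding $\U$. Then $\cP(\U)$ and $\ln(1+|\U|)$ are polynomial in $n$. The interval $[0,1]$ has standard normal measure greater than $\frac13$. By Markov's inequality and Fubini's theorem, there is $y\in[0,1]$ such that
\[
E=\bigl\{x\colon|u_d(T,x,y)-\cR(\U)(x,y)|>\tfrac12\bigr\}\quad\text{satisfies}\quad\PP(E)\le\frac1{16\Lambda m}.
\]
Put
\[
\chi(x)=\min\bigl\{1,\fr\bigl(\cR(\U)(x,y)-z-C_0-\tfrac12\bigr)\bigr\}.
\]
Outside $E$, \eqref{eq:sandwich} shows that $\chi>0$ implies $Z_k\ge1$, and that $Z_k\ge\Lambda$ implies $\chi=1$. On $E$ we have $(Z_k-1)\chi\ge-1$. Hence
\begin{equation}\label{eq:adv}
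\E[(Z_k-1)\chi]\ge\PP(Z_k\ge\Lambda)-2\PP(E)\ge\frac1{8\Lambda m}.
\end{equation}

\emph{Step 4: a distinguisher.} Let $\xi,\xi'$ be independent standard normal vectors in $\R^m$. Given $\s\in\{-1,1\}^m$, put $X_i=\s_i\sgn(\xi_i+\sqrt{2T}\xi_i')\,\xi_i$ for $i\le k$, and $X_i=\xi_i$ for $i>k$. For $i\le k$ the variable $X_i$ has density $1+\s_i\tau$ with respect to $\cN(0,1)$. So $X$ is standard normal if $\s$ is uniform. If $\s=\Gamma(\zeta)$ with uniform $\zeta$, then $X$ has density $Z_k$ with respect to the standard normal law. By \eqref{eq:adv}, the two values of $\E[\chi(X)]$ differ by at least $1/(8\Lambda m)$.

The probability of $\{\|\xi\|>m\}$ is exponentially small. By averaging, we can thus fix $\xi,\xi'$ with $\|\xi\|\le m$ such that the difference is still at least $1/(16\Lambda m)$. Then $X$ is an affine function of $\s$ with coefficients bounded by $m$.

The activation is Lipschitz continuous, and $\cP(\U)$ and $\ln(1+|\U|)$ are polynomial in $n$. Hence rounding all constants and intermediate results to polynomially many binary digits changes $\chi(X)$ by at most $2^{-n}$. The rounded computation is carried out by a Boolean circuit of polynomial size. Compare its output with a uniform random threshold in $[0,1]$, and fix the best threshold. This gives a circuit of polynomial size that distinguishes $\Gamma(\zeta)$ from a uniform string with advantage at least $1/(32\Lambda n^2)$ for all large $n$. This contradicts the choice of $\Gamma$.
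\end{proof}

\end{document}
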